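# A short proof of the non-null threshold condition for iterative wavelet denoising

Claude

*Autonomous unpublished manuscript*

***Abstract*— This letter simplifies the proof of a result of Ranta, Louis-Dorr, Heinrich and Wolf [1] on iterative wavelet thresholding. Let the coefficients have a density $p$ with finite variance and $p\ge p(a)>0$ on $(-a,a)$. If the thresholding constant is at least $\sqrt{3/(2ap(a))}$, the thresholds computed from $p$ converge to a fixed point no smaller than $a$. The proof observes that a rectangle under the graph of $p$ already carries enough energy to keep every threshold at or above $a$. For generalized Gaussian densities of any shape, the closed-form constant of [1] then follows from $t\le e^{t-1}$. No integration by parts, fixed-point theorem or tangency argument is needed.**

## I. Introduction

The subject of this letter is the denoising scheme of Starck and Bijaoui [2] and Coifman and Wickerhauser [3], which Hadjileontiadis *et al.* [4] used on bowel sounds. Each pass removes from the current noise estimate the wavelet coefficients exceeding $F$ times its standard deviation. If $F$ is too small, the thresholds collapse to zero and nothing is classified as noise.

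Ranta *et al.* [5] recast the scheme as a fixed-point descent, and Azzalini, Farge and Schneider [6] proved convergence of a closely related recursion. The main result of [1] is a lower bound on $F$ that guarantees a non-null fixed point in a probabilistic model, together with its explicit value $F_{am}$ for generalized Gaussian (GG) coefficients. Lacaux *et al.* [7] later characterized the exact critical constant in the GG case by a system of two equations, and analysed the algorithm on finite samples.

We prove both the bound and the formula for $F_{am}$ by a more direct argument. The key inequality is inequality (6) of [1], and the monotone descent is a standard device, already used for this algorithm in [5] and [7]. The simplification consists in obtaining the inequality from a pointwise comparison, applying it to the iterates themselves, and reducing the computation of $F_{am}$ to a single inequality that does not depend on the shape parameter.

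Section II fixes the notation. Section III proves the general condition, and Section IV derives the GG constant. Section V compares the argument with the earlier ones and comments on the hypotheses, before the conclusion.

## II. Iterative wavelet thresholding

Let $w_1,\dots,w_N$ be the coefficients of the observed signal in an orthogonal wavelet basis, and let $F>0$ be the user's constant (written $F_a$ in [1]). The algorithm starts from an infinite threshold and repeatedly applies the map

$$f_N(T)=F\Big(\frac1N\sum_{i:\,|w_i|<T}w_i^2\Big)^{1/2}. \tag{1}$$

The coefficients below the final threshold form the noise estimate.

In the model of [1], the average in (1) is replaced by an expectation under a probability density $p$ with $\sigma^2=\int w^2p(w)\,dw<\infty$. The map and the thresholds become

$$f(T)=F\Big(\int_{-T}^{T}w^2p(w)\,dw\Big)^{1/2},\qquad T_0=\infty,\quad T_{k+1}=f(T_k). \tag{2}$$

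In particular, $T_1=F\sigma$. Since the integrand is nonnegative and integrable, $f$ is nondecreasing and continuous. For symmetric $p$, it is the function (4) of [1].

## III. A direct probabilistic argument

In Proposition 1 of [1], the density is symmetric and continuous with a mode at $0$, and the proof takes $a$ such that $p$ decreases on $(0,a]$. These assumptions imply $p(w)\ge p(a)$ for $|w|<a$, which is all we use.

**Proposition 1** *Let $p$ be a probability density with finite second moment $\sigma^2$, and let $a>0$ satisfy $p(w)\ge p(a)>0$ for $|w|<a$. If*

$$F\ge\sqrt{\frac{3}{2a\,p(a)}}, \tag{3}$$

*then the thresholds (2) converge to a fixed point $T_f$ of $f$, and $a\le T_f\le F\sigma$.*

*Proof:* If $T_k\ge a$, then

$$T_{k+1}^2\ \ge\ F^2\int_{-a}^{a}w^2\,p(a)\,dw\ =\ \frac{2a\,p(a)}{3}\,F^2a^2\ \ge\ a^2. \tag{4}$$

As $T_0=\infty$, every $T_k$ is at least $a$. The sequence is nonincreasing, because $T_1\le T_0$ and $f$ is nondecreasing. It therefore has a limit $T_f\in[a,F\sigma]$, and $f(T_f)=T_f$ by continuity. ■

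Thus $T_f\in[a,b]$ for every $b\ge F\sigma$, which is the conclusion of [1] with the same constant and the same interval.

## IV. Generalized Gaussian coefficients

The GG density with standard deviation $\sigma>0$ and shape $u>0$ is

$$p(w)=\alpha e^{-|\beta w|^u},\qquad \beta=\frac1\sigma\sqrt{\frac{\Gamma(3/u)}{\Gamma(1/u)}},\qquad \alpha=\frac{\beta u}{2\Gamma(1/u)}. \tag{5}$$

It is positive and decreases with $|w|$, so every $a>0$ is admissible in Proposition 1. The best choice maximizes $a\,p(a)$.

**Proposition 2** *For the density (5), with any $\sigma,u>0$, the least $F$ satisfying (3) for some $a>0$ is*

$$F_{am}=\sqrt{\frac{3\,\Gamma(1/u)}{u}\,(ue)^{1/u}}. \tag{6}$$

*For every $F\ge F_{am}$, the thresholds (2) converge to a fixed point in $[a_0,F\sigma]$, where $a_0=u^{-1/u}/\beta$.*

*Proof:* Put $t=u(\beta a)^u$. Since $t\le e^{t-1}$,

$$2a\,p(a)=\frac{u}{\Gamma(1/u)}\Big(\frac{te^{-t}}{u}\Big)^{1/u}\le\frac{u}{\Gamma(1/u)}\,(ue)^{-1/u}=\frac{3}{F_{am}^2}, \tag{7}$$

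with equality at $t=1$, that is, at $a=a_0$. This proves the first claim. Proposition 1 with $a=a_0$ gives the second. ■

## V. Discussion

The proof of the main result of [1] is now complete, and it does not depend on the remarks below.

*1) Comparison with earlier proofs:* The argument of [1] is itself short and elementary. Each of its three main steps is removed here.

- The lower bound on $f(a)$ is obtained there by integrating by parts and examining the sign of $p'$. In (4), $p(w)$ is simply replaced by $p(a)$. The density need not be differentiable, continuous, symmetric or monotone.
- The fixed point is obtained there by constructing an invariant interval and applying a fixed-point theorem. Here it is the limit of the algorithm, so existence and convergence are proved together.
- The constant $F_{am}$ is obtained there by asserting that $q(a)=3e^{(\beta a)^u}/(2\alpha F^2)$ is convex, counting its intersections with the diagonal, and solving two tangency equations. All of this is replaced by (7).

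The last change also closes a small gap. The sign of $q''(a)$ is that of $u-1+u(\beta a)^u$, so $q$ is not convex near $0$ when $u<1$. Proposition 2 shows that formula (6) is nevertheless correct for these shapes.

The only other treatment we know of is [7, Section 2 of the arXiv version]. It concerns GG densities, determines where the iteration map for $T_k^2$ is convex or concave, and reaches a tangency system involving the incomplete Gamma function. The critical constant $F_c$ is then computed, and compared with $F_{am}$, numerically. That analysis gives finer information in the GG case, such as the number of fixed points, which we do not reprove. Proposition 2 gives $F_c\le F_{am}$ for all $u$ without it.

*2) The condition on $a$:* The restriction on $a$ appears in the proof of [1] rather than in its statement. It is automatic for a symmetric unimodal density. It cannot be omitted if "mode" only means a global maximum. To see this, let $\Lambda(w)=\max(0,1-8|w|)$ and

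$$p(w)=4\Lambda(w)+2\Lambda(w-1)+2\Lambda(w+1).$$

This density is continuous, symmetric, compactly supported and largest at $0$. Condition (3) holds with $a=F=1$, since $p(1)=2$. But when $F=1$, (2) gives $f(T)<T$ for every $T>0$.

*3) Finite samples:* The statement in [1] refers to the empirical map (1), whereas its proof concerns the model (2). For (1), a non-null fixed point cannot be guaranteed on every sample. Suppose that $N\ge4F^2/3$ and that the moduli $|w_i|$, in decreasing order, drop by a factor of at least $2$ at each step. Summing a geometric series gives $f_N(T)<T$ for all $T>0$.

Our argument does apply to (1) with high probability. The map $f_N$ is nondecreasing and takes finitely many values, so its descent stops at a fixed point. This point is at least $a$ whenever $f_N(a)\ge a$, that is, whenever the average of

$$X_i=(w_i/a)^2\,\mathbf 1_{\{|w_i|<a\}}$$

is at least $F^{-2}$.

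Let the $w_i$ be independent with density $p$, under the hypotheses of Proposition 1. The comparison in (4) gives $\delta=\mathbb EX_1-F^{-2}\ge0$. Moreover, $\delta>0$ if (3) is strict, or if $p>p(a)$ on $(-a,a)$, as holds for every GG density. Hoeffding's inequality [8] states that an average of $N$ independent $[0,1]$-valued variables falls at least $\delta>0$ below its mean with probability at most $e^{-2N\delta^2}$. The final empirical threshold is therefore at least $a$ with probability at least $1-e^{-2N\delta^2}$.

## VI. Conclusion

In the model of [1], the non-null threshold condition says that a rectangle of base $(-a,a)$ and height $p(a)$, lying under the density, is enough by itself to sustain the threshold $a$. The decreasing thresholds therefore never fall below that level. For generalized Gaussian coefficients, the largest such rectangle has area $3/F_{am}^2$, which gives the constant of [1] for every shape parameter.
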